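# Tight Examples for AdaptGreedy and EPIC in Adaptive Influence Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive influence maximization (IM) selects $r$ batches of $b$ seeds and observes the cascade after each batch. Huang et al. proposed the framework AdaptGreedy and the sampling subroutine EPIC, with stated ratio $1-e^{-\rho_b(1-\varepsilon)}$, where $\rho_b=1-(1-1/b)^b$. We study how far their guarantees can be improved.

First, their ratio is asymptotically tight for their algorithm. For fixed $r\ge2$, $b$ and $\varepsilon$, the worst ratio on large graphs lies between $1-(1-\gamma/r)^r$ and this value plus $2/\sqrt b$, where $\gamma=\rho_b(1-\varepsilon)/(1-0.01\varepsilon)$. As $b$ and $r$ grow, no fixed $\varepsilon$ therefore gives more than $1-e^{-(1-1/e)}\approx0.469$, even on deterministic graphs where exact greedy is optimal.

Second, we determine the best high-probability guarantee for randomized approximately greedy policies in monotone adaptive submodular maximization. The answer is exact if the first round cannot fail, and accurate to $1/r$ otherwise. It shows that a disputed union bound for $\alpha$-approximate rounds errs by a factor tending to exactly $2/\alpha$ as $r$ grows, for small failure probabilities.

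Third, the expected guarantee stated for EPIC fails for $b=1$ and all sufficiently small $\varepsilon$, on graphs with $O(\log^3(1/\varepsilon))$ nodes.

## 1 Introduction

An advertiser who gives free samples to users of a social network wants the resulting cascade to be large. Kempe et al. [11] formalized this task as influence maximization. If the samples are given out in batches, each batch can be chosen in view of the earlier cascades. Golovin and Krause [6] showed that, with one seed per batch and exact expected spreads, the greedy policy achieves $1-1/e$ of the adaptive optimum.

Scalable algorithms estimate spreads by sampling, so each batch is good only with some probability. Han et al. [7] and Sun et al. [16] handled this by a union bound over the batches. Huang et al. [10] objected that such a bound ignores the exponentially many possible observations. They instead analyzed policies that are approximately greedy in expectation, and designed EPIC to select the batches. Their high-probability guarantee requires $r>\ln(1/\delta)/(2\varepsilon^2)$ batches for failure probability $\delta$.

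Their work leaves two questions. For large batches, their ratio approaches $0.469$, well below the hardness threshold $1-1/e\approx0.632$ of maximum coverage [5]. The analysis pays the greedy loss twice, once within each batch and once across batches. On a deterministic graph, exact greedy pays it only once. Does the algorithm really incur both losses? Moreover, how large is the error in the union bound, and are many batches needed to avoid it?

**Contribution.** We answer both questions with examples and matching guarantees.

First, both losses occur (Theorem 3). We construct graphs on which EPIC stops while its sample still favors inferior nodes, and it does so in every batch. For large $b$, these nodes are barely good enough to pass its stopping test. For each $b\ge2$ and $r\ge2$, one graph family works for every fixed $\varepsilon$, so decreasing $\varepsilon$ does not make the algorithm behave like exact greedy. For example, with $r=50$ and $b=10$, the limiting ratio on this family is below $0.548$, while exact greedy is optimal.

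Second, we characterize the best high-probability guarantee of randomized greedy policies, up to the effect of the first round (Theorems 1 and 2). This gives the optimal exponential rate of failure. It also shows that the union bound is false, but becomes true after multiplication by $4/\alpha$, for every $r\ge2$ (Theorem 4). Many batches are therefore unnecessary when the subroutine succeeds with high probability.

Third, we give counterexamples to two statements of [10]: the high-probability bound for general instantiations of AdaptGreedy when $b\ge2$ and $r$ is large, and the expected guarantee of EPIC for very small $\varepsilon$ (Section 5).

## 2 Preliminaries

### 2.1 Adaptive IM

In the independent cascade model, each edge of a directed graph $G$ is live independently with a given probability. A seed set $S$ influences the nodes it reaches through live edges. Let $\sigma_G(S)$ be their expected number, and let $\mathrm{OPT}_b(G)$ be the maximum of $\sigma_G(S)$ over sets of at most $b$ nodes.

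An adaptive policy chooses $r$ batches of $b$ seeds. After each batch, it observes the out-edges of all influenced nodes. Deleting these nodes gives the *residual graph*. We write $\mathrm{OPT}$ for the best expected spread of such a policy.

### 2.2 Existing Solution

A *reverse reachable set* (RR-set) [1] consists of the nodes that reach a uniformly random *root* in a fresh sample of the live edges. A set $S$ *covers* an RR-set if it intersects it. In an $n$-node graph, this happens with probability $\sigma_G(S)/n$.

On an $n$-node graph and for $\varepsilon\in(0,1)$, EPIC [10, Algorithm 2] uses the parameters in Table 1.

**Table 1.** Parameters of EPIC

| Notation | Value |
|---|---|
| $\delta_0$ | $0.01\varepsilon b/n$ |
| $\varepsilon_a$ | $0.99\varepsilon/(1-\varepsilon)$ |
| $\gamma$ | $\rho_b/(1+\varepsilon_a)=\rho_b(1-\varepsilon)/(1-0.01\varepsilon)$ |
| $j_{\max}$ | $\lceil\log_2((2+2\varepsilon_a/3)n/\varepsilon_a^2)\rceil+1$ |
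| $a$ | $\ln(2j_{\max}/\delta_0)$ |
| $\theta_j$ | $2^{j-1}\lceil(\ln(2/\delta_0)+\ln\binom nb)/b\rceil$ |

Iteration $j$ uses the first $\theta_j$ members, $\mathcal R_1$ and $\mathcal R_2$, of two independent sequences of independent RR-sets. It selects $b$ nodes $S$ by greedy maximum coverage on $\mathcal R_1$. It also computes a number $U$ with
$$\mathrm{Cov}_{\mathcal R_1}(S^o)\le U\le b\max_v\mathrm{Cov}_{\mathcal R_1}(\{v\}),\tag{1}$$
where $S^o$ is an optimal batch and $\mathrm{Cov}$ counts covered RR-sets. We need no other property of $U$.

Put $Z=\mathrm{Cov}_{\mathcal R_2}(S)$ and $y=\gamma U$. EPIC returns $S$ if $j=j_{\max}$ or if
$$\big(\sqrt{Z+2a/9}-\sqrt{a/2}\big)^2-a/18\ge y.$$
Expanding and squaring shows that this test is equivalent to
$$Z\ge y\quad\text{and}\quad(Z-y)^2\ge\tfrac{2a}{3}(Z+2y).\tag{2}$$
We regard $S,U,Z$ as defined for every $j$, whether or not EPIC has stopped earlier.

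AdaptGreedy calls a subroutine on each residual graph. As in [10], *EptAIM* denotes its instantiation with EPIC, using fresh samples for every batch. Our results hold for every tie-breaking rule.

### 2.3 Tail Bounds

Write $\mathrm{KL}(x\|p)=x\ln\frac xp+(1-x)\ln\frac{1-x}{1-p}$. For fixed $0<p<x<1$, Cramér's estimate states that, as $t\to\infty$,
$$\Pr[\mathrm{Bin}(t,p+o(1))\ge(x+o(1))t]=e^{-t(\mathrm{KL}(x\|p)+o(1))}.\tag{3}$$
For a binomial variable $X$ with mean $m$, the Chernoff and Bernstein bounds give
$$\Pr[X\le m-\sqrt{2ms}]\le e^{-s},\qquad \Pr[X\ge m+u]\le e^{-u^2/(2m+2u/3)}.\tag{4}$$
The second bound also holds if the mean is smaller than $m$. It is at most $e^{-s}$ for $u=\sqrt{2ms}+2s/3$.

## 3 Limits of Randomized Greedy Policies

We begin with general adaptive stochastic maximization. We prove a guarantee and then show that an IM instance attains it.

### 3.1 Notations and Definitions

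There are finitely many items, whose random states come from a finite set. The utility is a nonnegative function of the selected items and the realization of all states. A *history* $h$ is the ordered list of selected items and their observed states. Let $\Delta(e\mid h)$ be the conditional expected gain of item $e$, and let $M(h)=\max_e\Delta(e\mid h)$.

We assume *adaptive monotonicity* and *adaptive submodularity* [6]: $\Delta(e\mid h)$ is nonnegative and does not increase when observations are added. Adaptive IM is a special case whose items are batches. Indeed, the gain of a batch is its spread in the residual graph, and deleting nodes cannot increase this spread.

A randomized policy selects $r$ items using a random source $\omega$ that is independent of the states. Let $f(\omega)$ be its utility for fixed $\omega$, averaged over the states. Assume $\mathrm{OPT}>0$ and define
$$\mathrm{Loss}(\omega)=1-f(\omega)/\mathrm{OPT}.$$
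A *worst-case guarantee* in the sense of [10] is a bound on $\mathrm{Loss}(\omega)$ that holds with high probability over $\omega$.

If round $i$ selects $e$ after history $h$, its quality is $\xi_i=\Delta(e\mid h)/M(h)$. We set $\xi_i=1$ if $M(h)=0$.

**Definition 1.** Let $c\in(0,1]$ and $q_i\in[0,1]$. A policy is *$(c;q_1,\dots,q_r)$-greedy* if
$$\mathbb E[\min(\xi_i,c)\mid h]\ge cq_i$$
for every $i$ and every history $h$ of length $i-1$ that has positive probability.

Rounds with expected quality at least $\alpha_i$ correspond to $c=1$ and $q_i=\alpha_i$. Rounds with quality at least $\alpha$, except with probability $\delta_i$, correspond to $c=\alpha$ and $q_i=1-\delta_i$.

Let $B_i\sim\mathrm{Bernoulli}(q_i)$ be independent, and put
$$Y=\prod_{i=1}^r(1-cB_i/r).$$
For $\delta\in(0,1)$, the *expected shortfall* $\mathrm{ES}_\delta(Y)$ is the mean of the largest $\delta$-fraction of the distribution of $Y$. If $t$ is a $(1-\delta)$-quantile of $Y$, then $\mathrm{ES}_\delta(Y)=t+\mathbb E(Y-t)^+/\delta$ [14].

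### 3.2 Worst-case Approximation Guarantee

**Theorem 1.** *For an adaptive monotone and adaptive submodular utility, every $(c;q_1,\dots,q_r)$-greedy policy satisfies*
$$\mathbb E\,g(\mathrm{Loss})\le\mathbb E\,g(Y)\tag{5}$$
*for all nondecreasing convex functions $g$ on $[0,1]$. Consequently, $\Pr[\mathrm{Loss}>\mathrm{ES}_\delta(Y)]<\delta$.*

The difficulty is that one value of $\omega$ acts on many histories at once. We handle this by reweighting the states according to a rule that does not depend on $\omega$.

Let $V(h)$ be the largest conditional expected gain from $r$ further items after $h$. The budget here is $r$ regardless of the length of $h$. If $h'$ is the random history obtained by selecting $e$ after $h$, then
$$V(h)\le rM(h),\qquad V(h)\le\Delta(e\mid h)+\mathbb E\,V(h').\tag{6}$$
The first inequality holds because each further item gains at most $M(h)$ in expectation. For the second, run the optimal continuation from $h$ and then add $e$. By monotonicity, this gains at least $V(h)$. We obtain the same items by selecting $e$ first and ignoring its state, which gains at most the right-hand side.

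In the *tilted process*, the policy is unchanged, but each transition probability from $(h,e)$ to $h'$ is multiplied by $V(h')/\mathbb E\,V(h')$. If the denominator is zero, the probabilities are left unchanged. Write $\widetilde{\mathbb E}$ for expectation in this process.

**Lemma 1.** *For every $\omega$, we have $\mathrm{Loss}(\omega)\le\widetilde{\mathbb E}\big[\prod_i(1-\xi_i/r)\,\big|\,\omega\big]$.*

*Proof.* Fix $\omega$. Let $W(h)$ be the true expected gain of the policy's remaining rounds after $h$. Let $P(h)$ be the tilted expectation of the product of $1-\xi_i/r$ over these rounds. We prove $W(h)\ge(1-P(h))V(h)$ by backward induction. At length $r$, both sides are zero.

Suppose the next item has gain $\Delta$ and quality $\xi$, and put $\bar P=\widetilde{\mathbb E}P(h')\in[0,1]$. The induction hypothesis and (6) give
$$
\begin{aligned}
W(h)&\ge\Delta+(1-\bar P)\,\mathbb E V(h')\\
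&\ge\Delta+(1-\bar P)(V(h)-\Delta)\\
&=V(h)-\bar P\,(V(h)-\Delta).
\end{aligned}
$$
Now $\Delta\ge\xi V(h)/r$ by (6), and $P(h)=(1-\xi/r)\bar P$. This completes the induction.

Finally, $\mathrm{OPT}-f(\omega)=V(\emptyset)-W(\emptyset)$, and $V(\emptyset)\le\mathrm{OPT}$ because the utility is nonnegative. ∎

*Proof of Theorem 1.* Put $X_i=\min(\xi_i,c)/c\in[0,1]$. By Lemma 1 and Jensen's inequality,
$$\mathbb E\,g(\mathrm{Loss})\le\widetilde{\mathbb E}\,g\Big(\prod_i(1-cX_i/r)\Big).$$

In both processes, the transition probabilities of the states do not depend on $\omega$. Conditioning on a history $h$ therefore conditions $\omega$ on the same event: the policy selects the items of $h$ when shown the states of $h$. Hence $\widetilde{\mathbb E}[X_i\mid h]\ge q_i$ for histories of length $i-1$. Such a history also determines $X_1,\dots,X_{i-1}$.

For $K\in[0,1]$, the function $x\mapsto g(K(1-cx/r))$ is convex and nonincreasing. Bounding it by its chord on $[0,1]$ shows that replacing $X_r$ by an independent $B_r$ cannot decrease the expectation. Replacing $X_{r-1},\dots,X_1$ in turn proves (5).

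Let $t$ be a $(1-\delta)$-quantile of $Y$. If $\Pr[\mathrm{Loss}>\mathrm{ES}_\delta(Y)]\ge\delta$, then
$$\mathbb E(\mathrm{Loss}-t)^+>\delta(\mathrm{ES}_\delta(Y)-t)=\mathbb E(Y-t)^+,$$
which contradicts (5). ∎

### 3.3 A Matching Example

We use the following graph here and in Section 4.

**Definition 2 (Lane graph).** Given $T_1,\dots,T_D\subseteq[N]$, a *lane* has three kinds of nodes:

- *targets* $[r]\times[N]$;
- $r$ *anchors*, where anchor $i$ points to $\{i\}\times[N]$;
- $D$ *decoys*, where decoy $w$ points to $[r]\times T_w$.

All edges have probability 1. The *lane graph* consists of $b$ disjoint copies of the lane.

Selecting the $br$ anchors influences every target and is optimal in this graph.

**Theorem 2.** *Let $q_1=1$. For all $b\ge1$, $r\ge2$, $c,q_2,\dots,q_r$, $\delta\in(0,1)$ and $\eta>0$, there are an adaptive IM instance and a $(c;q_1,\dots,q_r)$-greedy policy with*
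$$\Pr[\mathrm{Loss}\ge\mathrm{ES}_\delta(Y)-\eta]\ge\delta.$$

Thus $1-\mathrm{ES}_\delta(Y)$ is the best ratio that can be guaranteed with failure probability below $\delta$ when $q_1=1$. For other values of $q_1$, it is best up to $c/r$, since setting $B_1=1$ lowers $Y$ by at most $c/r$.

*Proof.* Choose a rational $c'\in[c,1]$ close to $c$. For suitable arbitrarily large $N$, there are sets $T_1,\dots,T_r$ that are independent events of probability $c'/r$ in $[N]$. Take their lane graph, and add $br$ isolated nodes and $\ell$ *signal* nodes. The first decoy of the first lane points to each signal node with probability $1/2$.

In round $i$, the policy selects decoy $i$ of every lane if $B_i=1$, and $b$ new isolated nodes otherwise. Suppose each anchor has $N'$ uninfluenced targets. The decoy batch gains $b(c'N'+1)$, while no batch gains more than $b(N'+1)$. In round 1, add $\ell/2$ to both numbers. Hence $B_i=1$ implies $\xi_i\ge c$.

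It remains to generate the bits. Represent their distribution by a map $u\mapsto B(u)$ on $[0,1)$ with Lebesgue measure, arranged so that the corresponding value $Y(u)$ is nonincreasing. Since $B_1=1$, the signal nodes reveal a uniform $z\in\{0,\dots,2^\ell-1\}$ after round 1. Let $\omega$ be uniform on $[0,1)$. The policy uses the bits $B(u)$, where
$$u=\begin{cases}(\omega+z\delta2^{-\ell})\bmod\delta,&\omega<\delta,\\ \omega,&\omega\ge\delta.\end{cases}$$
For each $z$, the value $u$ is uniform. Before round $i\ge2$, the history reveals only $z$ and $B_1,\dots,B_{i-1}$. So $B_i=1$ has conditional probability $q_i$, as required.

Fix $\omega<\delta$. As $z$ varies, $u$ visits each of the $2^\ell$ equal subintervals of $[0,\delta)$ once. By monotonicity, the average of $Y(u)$ is at least $\mathrm{ES}_\delta(Y)-2^{-\ell}$. The final fraction of uninfluenced targets is $\prod_i(1-c'B_i/r)\ge Y(u)-(c'-c)$. Since $\mathrm{OPT}\ge brN$,
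$$\mathrm{Loss}(\omega)\ge\mathrm{ES}_\delta(Y)-2^{-\ell}-(c'-c)-\frac{br+\ell}{brN}.$$
Choose $c'$, then $\ell$, then $N$, so that the three errors total at most $\eta$. ∎

**Corollary 1.** *Suppose round $i$ has conditional expected quality at least $\alpha_i$, and let $\alpha=\frac1r\sum_i\alpha_i\in(0,1)$. For $0<x<\alpha$,*
$$\Pr[f(\omega)<(1-e^{-x})\mathrm{OPT}]\le e^{-r\,\mathrm{KL}(x\|\alpha)}.$$
*For equal $\alpha_i$ and $r\to\infty$, the exponent is optimal, for every batch size.*

*Proof.* Let $t=\ln\frac{\alpha(1-x)}{x(1-\alpha)}$. If $rt\ge1$, apply (5) to $g(y)=y^{rt}$. The AM–GM inequality gives
$$\mathbb E\,\mathrm{Loss}^{rt}\le\mathbb E\,e^{-t\sum_iB_i}\le(1-\alpha+\alpha e^{-t})^r.$$
Markov's inequality now gives the claim.

If $rt<1$, use $g(y)=y$. This bounds the probability by $e^{-(\alpha-x)}$, which suffices because $\mathrm{KL}(x\|\alpha)+\mathrm{KL}(\alpha\|x)=t(\alpha-x)$.

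For optimality, use the example above with $c=1$, $q_i=\alpha$ for $i\ge2$, and simply $u=\omega$. Fix $0<x'<x$. With probability $e^{-r(\mathrm{KL}(x'\|\alpha)+o(1))}$, at most $x'r$ bits equal 1. For large $r$ and $N$, the loss is then at least $e^{-x'}-o(1)>e^{-x}$. Let $x'\uparrow x$. ∎

## 4 Limits of AdaptGreedy Instantiated with EPIC

The policy in Section 3.3 was designed to perform badly. We now turn to the actual algorithm. Throughout this section, $r,b,\varepsilon$ are fixed and the graph grows. Define
$$R(r,b,\varepsilon)=\liminf_{n\to\infty}\ \inf_{G\text{ with }n\text{ nodes}}\frac{\mathbb E[\text{spread of EptAIM on }G]}{\mathrm{OPT}}.$$

**Theorem 3.** *Let $r\ge2$, $b\ge1$, $\bar\gamma\in(0,1)$, and*
$$\beta=\bar\gamma+\frac{2(1-\bar\gamma)}{2+\sqrt b}.$$
*There is a sequence of lane graphs on which exact greedy is optimal and the following holds. For every fixed $\varepsilon$ with $\gamma\le\bar\gamma$, EptAIM has spread*
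$$\big(1-(1-\beta/r)^r+o(1)\big)\mathrm{OPT}$$
*with probability $1-o(1)$. Moreover, for every $\varepsilon\in(0,1)$,*
$$1-(1-\gamma/r)^r\le R(r,b,\varepsilon)\le1-(1-\gamma/r)^r+2/\sqrt b.\tag{7}$$

For $b\ge2$, the choice $\bar\gamma=\rho_b$ covers every fixed $\varepsilon$. Since $\beta<1$, the ratio is then below $1-1/e$ for large $r$. It tends to $1-e^{-(1-1/e)}$ as $b,r\to\infty$.

The idea is to make each decoy worth a $\beta$-fraction of an anchor. We supply so many decoys that, in every lane, one of them looks slightly better than the anchors on $\mathcal R_1$. The selection thus suffers from the largest sampling error among many nodes. The test (2) evaluates only one batch, so it passes before that error disappears.

### 4.1 The Construction

Put $p=\beta/r$ and $d(x)=\mathrm{KL}(x\|p)$.

**Lemma 2.** *There is $x_0\in(1/r,1)$ such that $p>\bar\gamma x_0$ and*
$$b(p-\bar\gamma x_0)^2>4p\,d(x_0).\tag{8}$$

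*Proof.* By continuity, it suffices to check both strict inequalities at $1/r$. The first is $\beta>\bar\gamma$. Since $\sqrt b(\beta-\bar\gamma)=2(1-\beta)$, the second is $r\,d(1/r)<(1-\beta)^2/\beta$. By Bernoulli's inequality and $\ln v\le v-1$,
$$r\,d(1/r)=\ln\frac1\beta-(r-1)\ln\Big(1+\frac{1-\beta}{r-1}\Big)\le\ln\frac1{\beta(2-\beta)}\le\frac{(1-\beta)^2}{\beta(2-\beta)}.$$
This suffices because $2-\beta>1$. ∎

Let $\kappa_j=2^{j-1}(b+1)/b^2$. By (8), $0<d(x_0)<bp/4\le b/8$, so $\kappa_1d(x_0)<1/4$. Hence there is an integer $J$ with
$$s:=\kappa_Jd(x_0)\in[1/2,1).$$

Set $D=\lceil N^s\rceil$. Choose $T_1,\dots,T_D\subseteq[N]$ with the following property.

> **(P)** For any at most $r+1$ of the sets, the frequency in $[N]$ of each membership pattern is within $N^{-1/3}$ of its probability under independent $\mathrm{Bernoulli}(p)$ bits.

Random sets of density $p$ violate (P) with probability $O(D^{r+1})e^{-2N^{1/3}}$, by Hoeffding's inequality. Suitable sets therefore exist for large $N$. Our instance is their lane graph.

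While only anchors have been selected, each remaining anchor gains $N+1$, and every other node gains at most $(\beta+o(1))N$. Exact greedy thus selects all the anchors and is optimal.

### 4.2 Theoretical Analysis of EPIC

Call a residual graph *regular* if it results from selecting exactly $m$ decoys in each lane, and nothing else, for some $0\le m<r$. By (P), each lane then has $(1+o(1))rN(1-p)^m$ remaining targets. The residual graph has $\Theta(N)$ nodes, so Table 1 gives
$$a=(1+o(1))\ln N,\qquad \theta_j/b=(\kappa_j+o(1))\ln N,\qquad j_{\max}>J.\tag{9}$$
The estimates in the next two lemmas are uniform over regular graphs.

**Lemma 3.** *On a regular graph, for each $j\le J$, iteration $j$ selects exactly one decoy in each lane with probability $1-o(1)$. For $j=J$ and every fixed $\eta>0$, we also have $U\le(x_0+\eta)\theta_J$ with probability $1-o(1)$.*

*Proof.* Put $\tau=\theta_j/b$ and $\lambda=s/\kappa_j\ge d(x_0)$. By (9), $D=e^{(\lambda+o(1))\tau}$. Let $x$ be the largest number in $[x_0,1]$ with $d(x)\le\lambda$. Take a small fixed $\eta>0$ with $x-2\eta>1/r$.

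Only $O(N^s)$ nodes are not targets. Hence, with probability $1-o(1)$, all roots of $\mathcal R_1$ are targets and each lane receives $(1+o(1))\tau$ of them. Condition on such an allocation of roots to lanes. Within a lane, the roots are independent and uniform over its remaining targets.

Apply (P) to the $m$ selected decoys of a lane and any two others. For one root, each membership pattern of these two decoys has its independent-Bernoulli probability, up to a factor $1+O(N^{-1/3})$. There are $O(\ln N)$ roots. Thus any event about which samples one or two decoys cover has its independent-Bernoulli probability, up to a factor $1+o(1)$.

We claim that, with probability $1-o(1)$, the following hold in every lane.

(a) Every anchor and every target covers fewer than $(x-2\eta)\tau$ samples.

(b) Some decoy covers at least $(x-\eta)\tau$ samples.

(c) Any two decoys together cover fewer than $(2x-3\eta)\tau$ samples.

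For (a), each of the $r$ anchors covers $(1/r+o(1))\tau$ samples by the law of large numbers. The roots are distinct with probability $1-o(1)$, in which case each target covers at most one sample.

For (b), let $X$ count the decoys that cover at least $(x-\eta)\tau$ samples. By (3),
$$\mathbb EX=e^{(\lambda-d(x-\eta)+o(1))\tau}\to\infty.$$
The approximate pairwise independence gives $\mathbb EX^2\le\mathbb EX+(1+o(1))(\mathbb EX)^2$. Chebyshev's inequality then shows that $X>0$ with probability $1-o(1)$.

For (c), the case $x=1$ is immediate for small $\eta$, since a lane has only $(1+o(1))\tau$ samples. Otherwise $d(x)=\lambda$. Choose the Chernoff parameter $\mu>0$ with
$$d(x)=\mu x-\ln(1+p(e^\mu-1)).$$
Two independent decoys cover a sample with probability less than $2p$. So the probability that a given pair violates (c) is at most
$$\exp\Big(-\tau\big[\mu(2x-3\eta)-\ln(1+2p(e^\mu-1))-o(1)\big]\Big).$$
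Because $1+2v<(1+v)^2$ for $v>0$, the bracket exceeds $2\lambda$ by a constant when $\eta$ is small. A union bound over the at most $D^2$ pairs proves (c).

Now follow the greedy selection. Once the best decoy of a lane has been selected, (a)–(c) show that every node of that lane has marginal coverage below $(x-2\eta)\tau$. Every unused lane still offers a decoy with coverage at least $(x-\eta)\tau$. Each of the $b$ steps therefore selects the best decoy of an unused lane.

For $j=J$ we have $x=x_0$. For small $\eta$, (3) and a union bound show that some decoy covers more than $(x_0+\eta)\tau$ samples with probability at most
$$bD\,e^{-(d(x_0+\eta)-o(1))\tau}=o(1).$$
Together with (a) and (1), this bounds $U$. ∎

**Lemma 4.** *On a regular graph, if $\gamma\le\bar\gamma$, EPIC returns one decoy from each lane with probability $1-o(1)$.*

*Proof.* Since $J$ is fixed, Lemma 3 holds for all $j\le J$ simultaneously with probability $1-o(1)$. It remains to show that the test passes at iteration $J$.

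Write $\theta=\theta_J$. By (P), one decoy per lane influences a $(p+o(1))$-fraction of the residual graph. As $\mathcal R_2$ is independent of the selection, $Z=(p+o(1))\theta$ with probability $1-o(1)$. Lemma 3 gives $y\le\bar\gamma(x_0+\eta)\theta$. Moreover, (9) and $s\ge1/2$ give
$$a\le(2+o(1))\,d(x_0)\,\theta/b.$$
For small $\eta$ and large $N$, Lemma 2 now yields $Z>y$ and
$$(Z-y)^2\ge\big(p-\bar\gamma(x_0+\eta)-o(1)\big)^2\theta^2>2aZ\ge\tfrac{2a}3(Z+2y).$$
Thus (2) holds. ∎

For the lower bound in (7), we need a guarantee on arbitrary graphs. We prove one directly, because the guarantee stated in [10] does not hold in general (Section 5.3).

**Lemma 5.** *Fix $b$ and $\varepsilon$. Uniformly over graphs $G$ with $n\to\infty$ nodes, EPIC returns a set $S$ with $\sigma_G(S)\ge(\gamma-o(1))\mathrm{OPT}_b(G)$ with probability $1-o(1)$.*

*Proof.* Fix an iteration $j$, and put $m=\gamma\theta_j\mathrm{OPT}_b(G)/n$ and $t=a/8$. By (1) and (4), except with probability $e^{-t}$,
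$$y>m-\sqrt{2mt},\qquad\text{so}\qquad\sqrt m<\sqrt{t/2}+\sqrt{y+t/2}.$$
Given $\mathcal R_1$, if $\sigma_G(S)<\gamma\mathrm{OPT}_b(G)$, then $Z<m+\sqrt{2mt}+2t/3$ except with probability $e^{-t}$. These two bounds imply
$$Z-y<2\sqrt{2mt}+2t/3<a/3+\sqrt{ay+a^2/16}.$$
However, (2) requires $Z-y\ge a/3+\sqrt{2ay+a^2/9}$. So the probability that any set with spread below $\gamma\mathrm{OPT}_b(G)$ passes the test is at most $2j_{\max}e^{-a/8}=o(1)$.

It remains to consider $j=j_{\max}$. Every set $S$ of $b$ nodes has $\sigma_G(S)\ge b$. By (4), Table 1 and a union bound, with probability at least $1-\delta_0/2$, all such sets satisfy
$$\mathrm{Cov}_{\mathcal R_1}(S)\le(1+\varepsilon_a)\theta_j\sigma_G(S)/n.$$
The mean of $\mathrm{Cov}_{\mathcal R_1}(S^o)$ is at least $\theta_jb/n\to\infty$. This count is therefore at least $1-o(1)$ times its mean with probability $1-o(1)$. Greedy covers at least $\rho_b$ times as many samples as $S^o$ [12]. Combining these facts with $\gamma=\rho_b/(1+\varepsilon_a)$ proves the claim. ∎

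### 4.3 The Approximation Ratio

*Proof of Theorem 3.* The initial graph is regular. Applying Lemma 4 to each batch shows that, with probability $1-o(1)$, EptAIM selects $r$ decoys in every lane. By (P), they influence a fraction $1-(1-p)^r+o(1)$ of the targets. Since $\mathrm{OPT}=br(N+1)$, the first claim follows.

For the upper bound in (7), take $\bar\gamma=\gamma$. Then $\beta-\gamma\le2/\sqrt b$, and $x\mapsto1-(1-x/r)^r$ is 1-Lipschitz on $[0,1]$.

For the lower bound, consider any $n$-node graph. Modify EptAIM to select an optimal batch whenever fewer than $\sqrt n$ nodes remain. In each execution, this increases the spread by a factor of at most $n/(n-\sqrt n)=1+o(1)$. By Lemma 5, every round of the modified policy has conditional expected quality at least $\gamma-o(1)$. Theorem 1 with $g(y)=y$ bounds its expected loss by $(1-\gamma/r)^r+o(1)$. ∎

## 5 Claims in Previous Work

### 5.1 The Union Bound

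Suppose that, conditional on every history, round $i$ has quality at least $\alpha\in(0,1]$ except with probability $\delta_i$. Let $\delta=\sum_i\delta_i$. The argument of [7, 16] concludes that the ratio $1-e^{-\alpha}$ fails with probability at most $\delta$. Section 5 of [10] observes that a union bound over all realizations would add a factor exponential in the number of edges. We determine the true factor.

**Theorem 4.** *Under this assumption, in the setting of Section 3.1 and for every $r\ge2$,*
$$\Pr[f(\omega)<(1-e^{-\alpha})\mathrm{OPT}]\le\frac{2\delta}{\alpha}\cdot\frac r{r-\alpha}\le\frac{4\delta}\alpha.$$
*Conversely, fix $\alpha$, $b$ and $0<\delta\le\delta'<\min(1,2\delta/\alpha)$. For all large $r$, some adaptive IM instance and policy satisfy the assumption and fail with probability at least $\delta'$.*

*Proof.* Take $c=\alpha$ and $q_i=1-\delta_i$. Then $Y\ge y_0:=(1-\alpha/r)^r$. Put $u=\alpha\delta/(r-\alpha)$ and $v=\alpha^2/(2r)$. We have
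$$\mathbb EY=y_0\prod_i\Big(1+\frac{\alpha\delta_i}{r-\alpha}\Big)\le y_0e^u,\qquad e^{-\alpha}\ge y_0e^v.$$
Applying (5) to $g(y)=(y-y_0)^+$ and then Markov's inequality gives
$$\Pr[\mathrm{Loss}>e^{-\alpha}]\le\frac{e^u-1}{e^v-1}.$$
If $u\le v$, this is at most $u/v$ by convexity. If $u>v$, the bound $u/v$ is trivial. This proves the first claim.

For the converse, take $\delta_1=0$ and $\delta_i=\delta/(r-1)$ for $i\ge2$. Since $\Pr[Y>y_0]\le\delta\le\delta'$,
$$\mathrm{ES}_{\delta'}(Y)=y_0+\frac{\mathbb EY-y_0}{\delta'}\ge y_0\Big(1+\frac{\alpha\delta}{r\delta'}\Big).$$
For large $r$, this exceeds $e^{-\alpha}=y_0(1+\alpha^2/(2r)+O(r^{-2}))$. Theorem 2 completes the proof. ∎

In particular, consider a subroutine that uses fresh randomness and is $\alpha$-approximate with probability $1-\alpha\delta/(4r)$ on every graph. AdaptGreedy with this subroutine has worst-case ratio $1-e^{-\alpha}$ with probability $1-\delta$, for every $r\ge2$.

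### 5.2 The Worst-case Guarantee of AdaptGreedy

Let $\alpha=\rho_b(1-\varepsilon)$. The second part of [10, Theorem 3] concerns any subroutine with expected quality $\alpha$. It asserts that the ratio $1-e^{-x}$ fails with probability at most $e^{-2r(\alpha-x)^2/\rho_b^2}$.

Take $b\ge2$, $\alpha=1/2$ and $x=0.4$. As $\rho_b\le3/4$, the asserted bound is below $e^{-0.035r}$. But $\mathrm{KL}(0.4\|0.5)<0.0202$, so the example in Corollary 1 fails with probability above $e^{-0.021r}$ for large $r$. That example uses independent coins in different rounds.

The factor $\rho_b^{-2}$ would be justified if the quality of a batch always lay in $[0,\rho_b]$. It can instead range over $[0,1]$. Corollary 1 gives a valid replacement.

### 5.3 The Expected Guarantee of EPIC

Theorem 4 of [10] asserts that $\mathbb E\,\sigma_G(S)\ge\rho_b(1-\varepsilon)\mathrm{OPT}_b(G)$ on every graph. Its proof invokes optional stopping to treat $\mathrm{Cov}_{\mathcal R_1}(S^o)/\theta_j$ as unbiased at the stopping iteration. Optional stopping applies to the centered count, but not to the count divided by a random sample size. The conclusion itself can fail.

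**Theorem 5.** *Let $b=1$. For every sufficiently small $\varepsilon$, there is a graph with $O(\log^3(1/\varepsilon))$ nodes on which the output of EPIC satisfies*
$$\mathbb E\,\sigma_G(S)<(1-\sqrt\varepsilon)\,\mathrm{OPT}_1(G).$$

*Proof.* Put $L=\ln(1/\varepsilon)$ and $n=12\lceil L^3\rceil$. Two nodes $u$ and $v$ point to the same $n/12-3$ leaves, and $u$ points to one further leaf. All edges have probability 1, and the other $11n/12$ nodes are isolated. Returning $v$ loses at least a $1/n$-fraction of the optimum.

By Table 1, $a=(1+o(1))L$ and $\theta:=\theta_3=(4+o(1))L$. Consider two independent events.

- $E_1$: the first two roots of $\mathcal R_1$ are $v$, and the next $\theta-2$ are distinct isolated nodes.
- $E_2$: the node $v$ covers at least $0.168\,\theta$ of the first $\theta$ members of $\mathcal R_2$.

We have $\Pr[E_1]\ge n^{-2}(11/12-\theta/n)^\theta$. Together with (3), this gives $\Pr[E_1\cap E_2]\ge\varepsilon^{C+o(1)}$, where
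$$C=4\ln\tfrac{12}{11}+4\,\mathrm{KL}(0.168\,\|\,\tfrac1{12})<0.497.$$

On $E_1$, each of the first three iterations selects $v$ and has $U\le2$. If $E_2$ also holds, iteration 3 has $Z\ge(0.672-o(1))a$. Since $0.672>2/3$ and $y\le2$, the test (2) passes for large $L$. EPIC therefore returns $v$.

The expected relative loss is at least $\varepsilon^{C+o(1)}/n$, which exceeds $\sqrt\varepsilon$ for small $\varepsilon$. ∎

This example needs $\varepsilon$ to be very small relative to $1/n$. Since $\gamma>\rho_b(1-\varepsilon)$, Lemma 5 restores the stated guarantee whenever $n$ is sufficiently large in terms of $b$ and $\varepsilon$.

## 6 Related Work

### 6.1 Randomized Greedy Policies

Hassidim and Singer [8] proved high-probability guarantees for non-adaptive greedy steps that are approximate in expectation. Huang et al. [10] treated the adaptive case through the Azuma–Hoeffding inequality, without a matching example. Theorems 1 and 2 determine the optimal bound up to the first round.

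Our proof combines several standard ideas. The tilted process is a form of size-biasing, and the chord argument is due to Hoeffding [9]. In risk aggregation, it is known that the worst-case quantile of an average of many dependent variables approaches the expected shortfall [13]. Theorem 2 realizes this effect through cascade feedback.

### 6.2 Non-Adaptive Influence Maximization

RR-sets are due to Borgs et al. [1], and the stopping rule of EPIC derives from OPIM-C [17]. Chen [2] identified a gap involving the random sample size of the IMM algorithm and proposed repairs. The bias of stopped sample means is well known in statistics; see [15]. Theorem 5 shows that it can violate the guarantee of an IM algorithm.

### 6.3 Adaptive Influence Maximization

The closest earlier examples are those of Chen et al. [3]. They show that exact adaptive greedy can obtain only $1-1/e$ of the spread of non-adaptive greedy, and never obtains less. Their examples and our lanes both build on the classical grid example for greedy coverage. Theorem 3 shows that sampling with early stopping goes below this barrier, down to $1-e^{-(1-1/e)}$.

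Work on adaptivity gaps, such as that of de Azevedo and Hennebelle [4], compares optimal adaptive and non-adaptive policies. These have equal value on our lane graphs.

## 7 Conclusion and Future Work

For large batches and many rounds, a better analysis cannot raise the constant $1-e^{-(1-1/e)}$ for AdaptGreedy with EPIC, and neither can a smaller fixed $\varepsilon$. The algorithm must change. In contrast, a high-probability guarantee needs only a constant-factor correction to the union bound.

Theorem 3 concerns this algorithm and is not a hardness result for adaptive IM. It is also asymptotic, and its sample sizes grow only logarithmically with the graph, so it does not predict performance on networks of practical size. Closing the gap in (7) for small $b$ remains open.
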